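# Optimal Strategies in One-Counter Stochastic Games with Generic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider turn-based stochastic games with one counter, which Player Max tries to bring to zero. Max need not have an optimal strategy, and comparing a value with a rational number is at least as hard as the Positivity problem for linear recurrences. We show that both matters can be settled exactly after an arbitrarily small perturbation. Let each action $a$ fail with its own probability $\varepsilon_a$, in which case the counter loses one unit and nothing else happens. For every game, and all rates outside an algebraic hypersurface, the value-preserving choices are eventually independent of the counter. Max then has optimal strategies everywhere if and only if a certain finite Markov chain has no closed class whose limit value lies strictly between 0 and 1. If the data are also rational, the values are algebraic and computable, and one can decide in which states Max has an optimal strategy. Finally, we show that perturbing only the probabilities already present in a game is not enough.

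## 1 Introduction

A one-counter stochastic game has finitely many *control states*, each owned by Player Max or Player Min. A *state* $q_n$ consists of a control state $q$ and a counter $n\ge 0$. The owner of $q$ picks an action, which determines a random change of the counter and a random next control state. Max wins if the counter reaches $0$, and we then say that the play *terminates*. We write $\mathit{Val}(q_n)$ for the value. It is non-increasing in $n$, and its limit $\nu(q)$ is computable [3, 4].

Min always has optimal strategies in these games, but Max does not. Brožek [7] proved that Max has them in any countable reachability game whose values accumulate only at $0$. He deduced that Max has them in a one-counter game if every $\nu(q)$ is $0$ or $1$. He also gave a game with limit $1/2$ where they fail to exist, and asked for further classes with optimal strategies.

Once a limit lies strictly between $0$ and $1$, the limits alone do not decide the matter (Example 1). One has to know which actions preserve the value at every counter. Approximation algorithms cannot recognise such equalities, and exact comparison of values is Positivity-hard even with one player [13].

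We solve these exact problems for almost all games in which the counter is slightly unreliable. A game is *lossy* if every action has a positive probability of decrementing the counter while keeping the control state. A lossy game is *non-resonant* if finitely many algebraic coincidences, listed in Definition 2, do not occur. Put $U=\{q\mid \nu(q)<1\}$. Outside $U$ all values are $1$.

**Theorem 1.** *Let $\mathcal G$ be a lossy, non-resonant one-counter game. There is an integer $N$, and for each $q\in U$ there are an action $\tau(q)$ and numbers $0<\lambda(q)<1$ and $c(q)>0$, such that:*

*(a) $\mathit{Val}(q_n)=\nu(q)+(c(q)+o(1))\,\lambda(q)^n$.*

*(b) For $n>N$, the only value-preserving action in $q_n$ is $\tau(q)$.*

*(c) Max has an optimal strategy in all states if and only if $\tau$ has no closed class on which $0<\nu<1$.*

*If the probabilities of $\mathcal G$ are rational, then moreover:*

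*(d) All values are algebraic. They can be computed exactly, and so can $N$ and $\tau$.*

*(e) It is decidable whether Max has an optimal strategy in a given state. It is also decidable whether he can ensure termination with probability $\ge b$, or $>b$, for a given rational $b$.*

In particular, Min has an optimal strategy that ignores the counter above $N$.

Now let $\mathcal G$ be any one-counter game, and fix a rate $\varepsilon_a\in(0,1)$ for each action $a$. In the game $\mathcal G^\varepsilon$, with probability $\varepsilon_a$ the action $a$ only decrements the counter. Otherwise it behaves as in $\mathcal G$.

**Theorem 2.** *For every one-counter game $\mathcal G$ there is a non-zero polynomial $p$ such that $\mathcal G^\varepsilon$ is non-resonant whenever $p(\varepsilon)\neq0$. Non-resonance of a lossy game with rational probabilities is decidable.*

Nothing is assumed here about the control graph or the original probabilities. Every one-counter game is a limit of games covered by Theorem 1, in both its probabilities and its values (Proposition 1).

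One might expect generic probabilities to give the same regularity without any losses. They do not.

**Theorem 3.** *There is a one-counter game, not lossy, and a non-empty open set of assignments of probabilities to its transitions, with the following property. For almost every assignment in this set, no memoryless strategy of Min that is optimal in all states is ultimately periodic in the counter.*

**Related work and open questions.** The limits $\nu$ were studied in [3, 5], and the values were approximated in [4]. Finitely-branching reachability games are strongly determined [6]; see [10] for other objectives. Theorem 1(e) therefore decides the winner of every threshold game with a rational threshold.

The closest result to Theorem 1(a) and (b) is due to Berger, Kapur, Schulman and Vazirani [2]. Their solvency games have one control state, only Player Min, and larger jumps. Under a non-degeneracy assumption on the roots attached to the actions, they show that a sufficiently rich player always uses the same action. Our exponents are matrix versions of these roots, which are the classical Cramér–Lundberg exponents. With two players and an arbitrary control graph, several exponents coexist, and the optimality equations are neither convex nor concave.

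Optimising a Perron root is familiar from risk-sensitive control [9], and the limit in Section 3 is in the spirit of Blackwell optimality. Our loss model resembles that of probabilistic lossy channel systems [1]. In Lemma 6 we handle the mistakes of Min as in [7].

We give no bound on $N$ or on the running time. The game of Theorem 3 uses both players, and we do not know whether such an example exists with one player.

**Outline of the paper.** Section 2 gives the definitions and known facts. Section 3 solves a finite game that describes large counters. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3.

## 2 Preliminaries

**Definition 1.** A *one-counter game* has a finite set $Q$ of control states, partitioned into $Q_1$ (Max) and $Q_2$ (Min). Each $q$ has a finite non-empty set $A(q)$ of actions, and these sets are disjoint. Each action $a$ has a probability distribution $P_a$ on $\{-1,0,1\}\times Q$.

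In $q_n$ with $n\geq1$, the owner of $q$ picks $a\in A(q)$, and the play moves to $p_{n+k}$ with probability $P_a(k,p)$. States with counter $0$ are absorbing.

This is the model of [7]. A stochastic control state there is a control state with one action here, and an action can be simulated there by an extra stochastic control state. Strategies may use memory and randomisation. A strategy is *optimal* in a state if it guarantees the value of that state against every opponent.

We call $p$ a *successor* of $a$ if $P_a(k,p)>0$ for some $k$. A *selection* $\tau$ on $H\subseteq Q$ picks an action $\tau(q)\in A(q)$ for each $q\in H$. A *closed class* of $\tau$ is a non-empty subset $C\subseteq H$ that is strongly connected under $\tau$ and contains all successors of the actions $\tau(q)$, $q\in C$.

Write $v_n(q)=\mathit{Val}(q_n)$. For a sequence $f=(f_n)$ of vectors in $\mathbb R^Q$, put
$$(P_af)_n=\sum_{k,p}P_a(k,p)f_{n+k}(p).$$
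The symbol $\operatorname{opt}$ means $\max$ at $q\in Q_1$ and $\min$ at $q\in Q_2$. The Bellman equations are
$$v_0=\mathbf 1,\qquad v_n(q)=\operatorname*{opt}_{a\in A(q)}(P_av)_n\quad(n\ge1).\tag{1}$$
An action is *value-preserving* in $q_n$ if it attains this optimum.

### 2.1 Technical Assumptions

A game is *lossy* if $P_a(-1,q)>0$ for all $q$ and all $a\in A(q)$. We assume this until the end of Section 4.1.

For $z>0$, let $M_a(z)$ be the row vector with entries $\sum_kP_a(k,p)z^k$, $p\in Q$. For a selection $\tau$ on $H$, let $M^H_\tau(z)$ be the $H\times H$ matrix whose row $q$ is $M_{\tau(q)}(z)$ restricted to $H$.

A *block* is a pair $(C,\tau)$, with $\tau$ a selection on $C$, such that $M^C_\tau(z)$ is irreducible. Its spectral radius $\rho(z)$ is analytic in $z$, and $\log\rho$ is convex in $\log z$ [11]. Also $\rho(1)\le1$, and the losses give $\rho(z)\to\infty$ as $z\to0$. Hence $\rho(z)=1$ has at most one solution in $(0,1)$. If there is one, we call it the *exponent* of the block.

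A *mode* is a tuple $(H,\tau,\lambda,h)$ with the following properties: $H\neq\emptyset$, $\tau$ is a selection on $H$, $0<\lambda<1$, the vector $h$ is positive on $H$ and zero elsewhere, and
$$M_{\tau(q)}(\lambda)h=h(q)\qquad\text{for all }q\in H.$$

**Definition 2.** A lossy game is *non-resonant* if:

- **(R1)** no two distinct blocks have the same exponent;
- **(R2)** $M_a(\lambda)h\ne h(q)$ for every mode $(H,\tau,\lambda,h)$, every $q\in H$ and every $a\in A(q)\setminus\{\tau(q)\}$.

For a mode, the numbers $M^H_\tau(\lambda)(q,p)\,h(p)/h(q)$ form a stochastic matrix on $H$. Each of its recurrent classes is a block with exponent $\lambda$. Under (R1) there is therefore exactly one such class, which we call the *core*. Every state of $H$ reaches the core under $\tau$. Harmonic functions of this chain are constant, so $(H,\tau,\lambda)$ determines $h$ up to a scalar.

### 2.2 Known Results and Basic Observations

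Let *LimInf* be the condition that the sums of the counter changes have limit inferior $-\infty$, when the play is not stopped at $0$.

**Fact 1** ([3, 4, 6]; see also [7]). *The values form the least non-negative solution of (1). A memoryless strategy of Min is optimal in all states if and only if it uses only value-preserving actions. The sequence $v_n(q)$ is non-increasing, and its limit $\nu(q)$ is the value of $q$ for LimInf. For LimInf, each player has a selection that is optimal from all control states. For rational games, $\nu$ is rational and computable.*

We also use the decidability of the first-order theory of the reals, and the usual closed form $\sum_j p_j(n)\mu_j^n$ of a linear recurrence sequence.

Call such a sequence *tame* if it is eventually zero, or equals $(c+o(1))\mu^n$ with $c\ne0$ and $\mu>0$. The second case holds exactly when the closed form contains $c\mu^n$ and all other terms have roots of smaller modulus. So for real algebraic data, tameness is decidable. For a tame sequence one can compute an index after which the sign is constant.

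The next lemma is a maximum principle.

**Lemma 1.** *Let $H\subseteq Q$ and $N\ge0$, and let $\operatorname{opt}$ range over fixed non-empty subsets of the action sets. Suppose that for all $q\in H$ and $n>N$,*
$$f_n(q)\le\operatorname{opt}_a(P_af)_n,\qquad g_n(q)\ge\operatorname{opt}_a(P_ag)_n .$$
*Suppose also that $f_N\le g_N$, that $f_n\le g_n$ outside $H$ for $n\geq N$, and that $\limsup_n(f_n-g_n)\le0$. Then $f_n\le g_n$ for all $n\ge N$.*

*Proof.* Otherwise $f-g$ attains a positive maximum. Take a maximiser $(q,n)$ with $n\geq N$ least. Then $q\in H$ and $n>N$. Some action $a$ satisfies $(f-g)_n(q)\le(P_a(f-g))_n$, so all outcomes of $a$ are maximisers. One of them is $(q,n-1)$, a contradiction. ∎

Letting $n\to\infty$ in (1) gives $\nu(q)=\operatorname{opt}_a\sum_{k,p}P_a(k,p)\nu(p)$. Call the actions attaining this optimum *conserving*, and let $A^0(q)$ be the set of them. Put $d_n=v_n-\nu$. Then $d_n\ge0$, $d_n\to0$, and $d_n$ vanishes outside $U$.

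**Lemma 2.**

*(i) Under any strategies, almost surely the play terminates or the counter tends to infinity.*

*(ii) $d_n(q)>0$ for all $q\in U$ and $n\geq0$.*

*(iii) For all large $n$, every value-preserving action is conserving, and*
$$d_n(q)=\operatorname*{opt}_{a\in A^0(q)}(P_ad)_n.\tag{2}$$

*Proof.* Let $\eta>0$ be the least of the probabilities $P_a(-1,q)$, $a\in A(q)$. From a counter at most $K$, the play terminates within $K$ steps with probability at least $\eta^K$. This gives (i).

Next, $d_n(q)\ge\eta\, d_{n-1}(q)$. For Max, use a conserving action in (1). For Min, note that every action has expected $\nu$ at least $\nu(q)$. Since $d_0(q)=1-\nu(q)$, we get (ii).

Finally, (iii) follows from $v_n\to\nu$. ∎

## 3 The Game at Large Counters

We now find the exponents and the selection $\tau$. They depend only on the finite equations (2), and not on what happens near counter zero.

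**Lemma 3.** *Let $\mathcal G$ be non-resonant. There are a partition $H_1,\dots,H_m$ of $U$, a selection $\tau$ of conserving actions on $U$, and modes $(H_i,\tau,\lambda_i,h_i)$ with $\lambda_1<\dots<\lambda_m$, with the properties below. For $q\in H_i$, call $a\in A^0(q)$ admissible if it has no successor in $H_{i+1}\cup\dots\cup H_m$. Then for $q\in H_i$:*

*(i) $\tau(q)$ is admissible. If $q\in Q_1$, every conserving action is admissible.*

*(ii) For admissible $a\neq\tau(q)$, we have $M_a(\lambda_i)h_i<h_i(q)$ if $q\in Q_1$, and $M_a(\lambda_i)h_i>h_i(q)$ if $q\in Q_2$.*

*(iii) $d_n(q)=O(z^n)$ for every $z>\lambda_i$.*

*(iv) $I-M^{H_i}_\tau(z)$ is invertible for all but finitely many $z$.*

*Proof.* Assume $U\neq\emptyset$. For $0<z<1$ define an operator on $[0,\infty]^U$ by
$$(T_zg)(q)=\operatorname*{opt}_{a\in A^0(q)}M_a(z)g,$$
where $g$ is extended by zero outside $U$ and $0\cdot\infty=0$. Let $V_z$ be the least solution of $V=\mathbf1+T_zV$. It is the supremum of the iterates starting from $0$, so it is lower semicontinuous in $z$. Put $F(z)=\{q\in U\mid V_z(q)<\infty\}$.

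*Step 1. If $q\in F(z)$, then $V_{z'}(q)$ is bounded for $z'$ near $z$, and $q\in F(z')$ for all $z'\in(z,1)$.*

Call $g$ *strict at $z$* if $T_zg<g$ on all finite coordinates of $g$. In that case there is $\delta>0$ such that $T_{z'}g\le g-\delta$ on these coordinates for all $z'$ near $z$. Hence $V_{z'}\le g/\delta$.

The vector $V_z$ is strict at $z$, which gives the first claim. For $0<\alpha<1$, Jensen's inequality gives
$$T_{z^\alpha}(V_z^\alpha)\le(T_zV_z)^\alpha=(V_z-1)^\alpha .$$
So $V_z^\alpha$ is strict at $z^\alpha$, which gives the second.

*Step 2. $F(z)=\emptyset$ for small $z$, and $F(z)=U$ for $z$ near $1$.*

The first claim follows from $V_z(q)\ge1+\eta z^{-1}V_z(q)$.

For the second, let $\pi$ be an optimal selection of Min for LimInf. It is conserving. Combine it with any selection $\sigma$ of conserving actions of Max, and consider a strongly connected component $C$ of $M^U_{\sigma,\pi}$. We claim that its spectral radius $\rho(z)$ is below $1$ for $z<1$ near $1$. This is clear if $\rho(1)<1$.

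Otherwise $C$ is a closed class. The counter changes between successive visits to a fixed $q\in C$ are i.i.d., and by lossiness they are not identically zero. If their mean were at most $0$, LimInf would hold almost surely. This contradicts $\nu(q)<1$ and the optimality of $\pi$. So the stationary mean of the counter change is positive. This mean equals $\rho'(1)$, and the claim follows.

Thus for $z$ near $1$, all the vectors $g_\sigma=(I-M^U_{\sigma,\pi}(z))^{-1}\mathbf1$ are finite and positive. Choose $\sigma$ maximising the sum of the coordinates. Switching to an action $a$ of Max with $1+M_a(z)g_\sigma>g_\sigma(q)$ would increase this sum. Hence $g_\sigma\ge\mathbf1+T_zg_\sigma$, and $V_z\le g_\sigma$.

*Step 3. The modes.*

By Steps 1 and 2, each $q\in U$ has a number $\lambda(q)\in(0,1)$ such that $q\in F(z)$ exactly when $z>\lambda(q)$. By lower semicontinuity, $V_z(q)\to\infty$ as $z\downarrow\lambda(q)$. Let $\lambda_1<\dots<\lambda_m$ be the distinct numbers $\lambda(q)$, and let $H_i$ be the corresponding sets.

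Fix $i$, and write $H=H_i$, $\lambda=\lambda_i$ and $L=H_1\cup\dots\cup H_{i-1}$. Choose $z_j\downarrow\lambda$ such that:

- $F(z_j)=H\cup L$;
- one selection $\tau$ on $H$ attains the optimum in $T_{z_j}V_{z_j}$ for all $j$;
- $V_{z_j}/\max_HV_{z_j}$ converges on $H\cup L$ to a vector $h$.

Extend $h$ by zero. It has maximum $1$ on $H$, and by Step 1 it vanishes on $L$.

Since $V_{z_j}$ is finite on $H$, we obtain (i). Since $M^H_\tau(z_j)V_{z_j}<V_{z_j}$ on $H$, the matrix $M^H_\tau(z_j)$ has spectral radius below $1$. So $\det(I-M^H_\tau(z))$ is a non-zero Laurent polynomial, which gives (iv). Passing to the limit,
$$h(q)=M_{\tau(q)}(\lambda)h=\operatorname*{opt}_{a\text{ admissible}}M_a(\lambda)h\qquad(q\in H).\tag{3}$$

We show that $h>0$ on $H$. Let $q\in H$, and let $R$ be the set of states reachable from $q$ under $\tau$ inside $H$. Suppose $M^R_\tau(\lambda)$ had spectral radius below $1$. As $V_{z_j}$ is bounded on $L$, it would then be bounded on $R$, which is false. So $q$ reaches a strongly connected component whose spectral radius at $\lambda$ is at least $1$. By continuity from $z_j$ this radius is exactly $1$, so the component is a block with exponent $\lambda$.

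On the other hand, the support of $h$ carries a mode, whose core is also a block with exponent $\lambda$. By (R1) the two blocks coincide. So $q$ reaches a state where $h$ is positive, and (3) gives $h(q)>0$.

Hence $(H,\tau,\lambda,h)$ is a mode, and (ii) follows from (3) and (R2).

*Step 4. The upper bound.*

Let $\lambda_i<z<1$. Put $g_n=Kz^nV_z$ on $F(z)$, and $g_n=d_n$ elsewhere. On $F(z)$, the sequence $g$ is a supersolution of (2). For large $N$ and then large $K$, Lemma 1 gives $d_n\le g_n$ for $n\geq N$. This proves (iii). ∎

## 4 Lossy Games

### 4.1 Proof of Theorem 1

Fix a non-resonant game and the data of Lemma 3. The main point is that the true values eventually follow the modes. In particular, the nonlinear equations (2) cannot make them oscillate.

**Lemma 4.** *For each $i$ there is $c_i>0$ such that $d_n(q)=(c_i+o(1))h_i(q)\lambda_i^n$ for all $q\in H_i$.*

*Proof.* We use downward induction on $i$. Write $H,\lambda,h,L$ as in Step 3, and put $e_n=\lambda^nh$.

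Let $a$ be a conserving action at $q\in H$ that is not admissible. It belongs to Min. By the induction hypothesis, $(P_ad)_n$ is eventually at least a positive multiple of $\lambda_{i+1}^n$. By Lemma 3(iii), this eventually exceeds $d_n(q)$. So there is $N$ such that
$$d_n(q)=\operatorname*{opt}_{a\text{ admissible}}(P_ad)_n\qquad(q\in H,\ n>N).\tag{4}$$
By (3), the sequence $e$ satisfies the same equations.

*Lower bound.* Put $r_n(q)=d_n(q)/e_n(q)$ for $q\in H$, and $\beta_n=\min_Hr_n$. These numbers are positive by Lemma 2(ii). For $n\ge N$, apply Lemma 1 to $\beta_ne$ and $d$, starting from level $n$. It shows that $\beta_n$ is non-decreasing.

*Upper bound.* Choose $z<\lambda$, with $z>\lambda_{i-1}$ if $i>1$, such that $I-M^H_\tau(z)$ is invertible. Let $u\in\mathbb R^H$ solve $M^H_\tau(z)u-u=\mathbf1$. By Lemma 3(iii), there is $K'$ such that the states of $L$ contribute at most $K'z^n$ to $(P_ad)_n$, for every $a$ and $n$. Define
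$$g_n=Ke_n-K'z^nu\ \text{ on }H,\qquad g_n=d_n\ \text{ elsewhere}.$$
For $q\in H$,
$$(P_{\tau(q)}g)_n\le Ke_n(q)-K'z^n(u(q)+1)+K'z^n=g_n(q).$$

Now let $a\neq\tau(q)$ be an admissible action of Max. By Lemma 3(ii),
$$g_n(q)-(P_ag)_n\ge K\delta\lambda^n-K''z^n,$$
where $\delta>0$ and $K''$ do not depend on $K$. So for large $K$, the sequence $g$ is a supersolution of (4) with $g_N\ge d_N$. By Lemma 1, $d_n\le g_n$ for $n\geq N$. Hence $r_n$ is bounded.

*Convergence.* Put $\beta=\lim\beta_n>0$ and $\alpha=\limsup_n\max_Hr_n$. By a diagonal argument, choose $n_j\to\infty$ such that $\max_Hr_{n_j}\to\alpha$ and the limits $y_n(q)=\lim_jr_{n_j+n}(q)$ exist for all $n\in\mathbb Z$ and $q\in H$. Then $\beta\le y\le\alpha$, and $y_0$ takes both values $\alpha$ and $\beta$.

Divide (4) by $e_n(q)$ and pass to the limit. The contribution of $L$ vanishes, and we obtain
$$y_n(q)=\operatorname*{opt}_{a\text{ admissible}}\ \sum_{k,\ p\in H}w_a(k,p)\,y_{n+k}(p),\qquad w_a(k,p)=\frac{P_a(k,p)\lambda^kh(p)}{h(q)} .$$
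The weights of $\tau(q)$ sum to $1$. Those of any other admissible action sum to less than $1$ for Max, and to more than $1$ for Min.

Suppose $y_n(q)=\alpha$. Then the average of $y$ under $\tau(q)$ is at least $\alpha$. For Min, this holds because the optimum is a minimum. For Max, it holds because every other action yields less than $\alpha$. Therefore $y=\alpha$ at every outcome of $\tau(q)$ in $H$. Exchanging the players, the same propagation holds for $\beta$.

Fix $p$ in the core. Every state of $H$ reaches $p$ under $\tau$, and $\tau(p)$ has the outcome $(-1,p)$. So for all sufficiently negative $n$ we have both $y_n(p)=\alpha$ and $y_n(p)=\beta$. Thus $\alpha=\beta$, and we take $c_i=\beta$. ∎

Lemma 4 is part (a) of the theorem. For part (b), consider the sequences
$$\Delta_n(q,a)=(P_av)_n-v_n(q).$$

- If $a$ is not conserving, $\Delta_n(q,a)$ has a non-zero limit.
- If $a$ is conserving and $q\notin U$, all successors of $a$ lie outside $U$, so $\Delta_n(q,a)=0$.
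- Suppose $a$ is conserving, $q\in H_i$ and $a\ne\tau(q)$. Let $j\geq i$ be the largest index such that $a$ has a successor in $H_j$. Then $\Delta_n(q,a)$ is asymptotic to a non-zero multiple of $\lambda_j^n$. This follows from Lemma 4, together with Lemma 3(ii) if $j=i$.

Some action is value-preserving in every state. So for $q\in U$ and large $n$, that action is $\tau(q)$ and no other. This proves (b).

**Lemma 5.** *If the probabilities are rational, then all $v_n(q)$ are algebraic and computable. One can also compute $\tau$ and an integer $N$ such that the sign of each $\Delta_n(q,a)$ is constant for $n>N$.*

*Proof.* First compute $\nu$ and $U$. For any selection $\tau'$ on $U$, let $D_k$ be the $U\times U$ matrix with entries $P_{\tau'(q)}(k,p)$. Let $\Gamma$ be the least non-negative solution of
$$\Gamma=D_{-1}+D_0\Gamma+D_1\Gamma^2 .$$
The entry $\Gamma(q,p)$ is the probability that, under $\tau'$ from $q_{n+1}$, the play stays in $U$ and first reaches counter $n$ in control state $p$ [12]. The matrix $\Gamma$ is substochastic. It is first-order definable, so its entries are algebraic and computable.

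For a pair $(\tau',N')$ with $N'\geq1$, take unknown vectors $x_1,\dots,x_{N'}$. Put $x_0=\mathbf1$, and for $n>N'$ put
$$x_n=\nu+\Gamma^{\,n-N'}(x_{N'}-\nu)\ \text{ on }U,\qquad x_n=1\ \text{ outside }U.\tag{5}$$
Impose the Bellman equations for $1\le n\le N'$.

This finite system has at most one solution. Indeed, if the difference of two solutions has a positive maximum, then by substochasticity it is attained at a level at most $N'$. The argument of Lemma 1 then gives a contradiction. So a solution, if it exists, is algebraic and can be computed.

For this solution, $x_n-\nu$ and $(P_ax)_n-x_n(q)$ are eventually linear recurrence sequences with algebraic data. *Accept* the pair if:

- $x_n\to\nu$;
- all the sequences $(P_ax)_n-x_n(q)$ are tame;
- the Bellman equations hold for every $n\geq1$.

The first two conditions are decidable, and given the second, so is the third. If a pair is accepted, Lemma 1 with $H=Q$ gives $x=v$.

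It remains to show that some pair is accepted. Take $\tau'=\tau$, and $N'$ so large that $\tau$ is value-preserving above $N'$. Let $n\ge N'$, and run $\tau$ from $q_{n+1}$ until the play leaves $U$ or reaches counter $n$. Along this run, $d$ is a bounded martingale. If the run never stops, $d$ tends to $0$ almost surely, by Lemma 2(i). Thus $d_{n+1}=\Gamma d_n$ on $U$, so $v$ has the form (5). The sequences $\Delta_n(q,a)$ are tame by the discussion above, and the pair is accepted.

We therefore enumerate pairs until one is accepted, and read off $N$ and $\tau$ from the signs. ∎

This proves (d). Now fix $N$ as in (b). Call a closed class of $\tau$ in $U$ *stalling* if $\nu>0$ on it. Note that $\nu$ is constant on a closed class, since $\tau$ is conserving. Put
$$B=\{q_n\mid q\text{ lies in a stalling class and }n>N+|Q|\}.$$
In the *safety game*, both players may use only value-preserving actions, and Min also chooses the outcome of every action among those of positive probability. Max wins if $B$ is never visited.

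**Lemma 6.** *Max has an optimal strategy in a state $s$ if and only if he wins the safety game from $s$.*

*Proof.* Let $X_t$ be the state at time $t$.

Suppose Max wins the safety game. He follows his safety strategy until the first time $T$ at which one of three things happens.

- The play terminates.
- The control state is outside $U$. He then switches to his optimal selection for LimInf, and terminates almost surely.
- Min chooses an action with $\Delta_n(q,a)=\gamma>0$. From the next state he then plays a $\gamma$-optimal strategy.

In each case he wins with conditional probability at least $\mathit{Val}(X_T)$. Also, $\mathit{Val}(X_{t\wedge T})$ is a bounded martingale.

On the event $T=\infty$, the counter almost surely tends to infinity, so eventually only $\tau$ is played. The control states visited infinitely often then almost surely form a closed class of $\tau$. This class is not stalling, because $B$ is avoided. Hence $\mathit{Val}(X_t)\to0$ on this event. So Max wins with probability at least
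$$\mathbb E[\mathit{Val}(X_T);\,T<\infty]=\mathit{Val}(s).$$

For the converse, we first show that from any $q_n\in B$, under $\tau$, the counter stays above $N$ forever with positive probability. Let $C$ be the class of $q$. The stationary mean of the counter change in $C$ is positive. Otherwise level $N$ would be reached almost surely from every higher level, giving $d_{n'}(q)\ge\min_Cd_N>0$ for all $n'>N$. This contradicts $d_{n'}\to0$.

So $C$ contains a simple cycle of positive weight. From a suitable point on it, all partial sums along the cycle are non-negative. The play can reach this point in fewer than $|Q|$ steps, and then go round the cycle as often as we like. The strong law of large numbers now gives the claim.

Suppose Max loses the safety game from $s$. Let Min follow her attractor strategy towards $B$, and use value-preserving actions everywhere else too. Against any strategy of Max, $\mathit{Val}(X_t)$ is a supermartingale.

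If Max uses an action that is not value-preserving with positive probability, he wins with probability below $\mathit{Val}(s)$. Otherwise $B$ is visited with positive probability. By the claim, with positive probability the play then never terminates, while $\mathit{Val}(X_t)$ has a positive limit. Again he wins with probability below $\mathit{Val}(s)$. ∎

*End of the proof of Theorem 1.* If there is no stalling class, then $B$ is empty and Max wins the safety game everywhere. If there is one, he loses it from the states of $B$. This gives (c).

By Lemma 5, the safety game is computable, and its moves and target do not depend on the counter above a computable level. It is thus a non-stochastic pushdown game, whose winner is decidable [14]. This decides the existence of an optimal strategy.

Since Min has optimal strategies, Max can ensure probability $>b$ exactly when $\mathit{Val}(s)>b$. He can ensure probability $\ge b$ exactly when either $\mathit{Val}(s)>b$, or $\mathit{Val}(s)=b$ and he has an optimal strategy in $s$. This gives (e). ∎

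**Example 1.** The following game is a variant of Example 2 of [7], with control states $s,f,t$.

- In $f$, the counter always decreases.
- In $t$, it performs a random walk whose probabilities of going down and up have ratio $\mu\in(0,1)$.
- In $s$, Max may *wait*: he stays in $s$, and the counter goes down with probability $1/3$ and up with probability $2/3$.
- In $s$, Max may also *leave*: with probability $1/10$ he suffers a loss, and otherwise he moves to $f$ or $t$ with equal probability.

For every $\mu$ we have $\nu(f)=1$, $\nu(t)=0$ and $\nu(s)=1/2$, and $1/2$ is an accumulation point of the values. The exponents are $1/2$, $1/10$ and $\mu$, and the game is non-resonant when they are distinct.

If $\mu<1/2$, then $\tau(s)$ is *wait*. The class $\{s\}$ is stalling, and Max has no optimal strategy in $s_n$ for large $n$. If $\mu>1/2$, then $\tau(s)$ is *leave*, and he has optimal strategies everywhere.

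### 4.2 Proof of Theorem 2

Conditions (R1) and (R2) are first-order statements about the probabilities. So they are decidable for rational games, and the set of resonant rate vectors $\varepsilon$ is semialgebraic. A semialgebraic null set lies in the zero set of a non-zero polynomial. It thus suffices to show that the set is null.

The blocks of $\mathcal G^\varepsilon$, as combinatorial objects, do not depend on $\varepsilon$. For $a\in A(q)$ and a fixed vector $h$, we have in $\mathcal G^\varepsilon$
$$M_a(\lambda)h=\varepsilon_a\,h(q)/\lambda+(1-\varepsilon_a)\,x,\tag{6}$$
where $x$ does not depend on $\varepsilon_a$. If $\lambda<1$ and $h(q)>0$, and (6) equals $h(q)$ for some $\varepsilon_a$, then $x<h(q)/\lambda$. In that case (6) is strictly increasing in $\varepsilon_a$.

*Condition (R1).* Take two distinct blocks. One of them, say the first, uses an action $a$ that the second does not. Fix all rates except $\varepsilon_a$. This fixes the exponent $\lambda$ of the second block, if it has one.

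Suppose the first block has exponent $\lambda$ for some $\varepsilon_a$, with Perron vector $h$. For any larger $\varepsilon_a$, its matrix $M$ at $\lambda$ satisfies $Mh\ge h$ and $Mh\ne h$. By irreducibility its spectral radius exceeds $1$. So at most one value of $\varepsilon_a$ is bad. By Fubini's theorem, (R1) fails only on a null set.

*Condition (R2).* Fix $H$, $\tau$, $q\in H$ and $a\in A(q)\setminus\{\tau(q)\}$, and fix all rates except $\varepsilon_a$. The modes on $(H,\tau)$ do not depend on $\varepsilon_a$. If (R1) holds for some value of $\varepsilon_a$, there are only finitely many of them up to scaling. For each one, (6) equals $h(q)$ for at most one $\varepsilon_a$. So the rates satisfying (R1) but not (R2) also form a null set. ∎

Losses alone can change the values a great deal, for example on a cycle of weight zero. Combining them with small gains avoids this.

**Proposition 1.** *Let $\mathcal G$ be any one-counter game, $s$ a state, and $\delta>0$. There is a lossy non-resonant game with the same control states and actions, whose probabilities and whose value in $s$ are within $\delta$ of those of $\mathcal G$. It can be chosen rational if $\mathcal G$ is.*

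*Proof.* Fix a rational $\gamma\in(0,1/2)$. First modify each action so that, with probability $\gamma$, it only increments the counter. Then add losses with rational rates below $\gamma^2/2$, chosen by Theorem 2 to give a non-resonant game.

Finite-horizon values are continuous in the probabilities and increase to the value. So the limit inferior of the new value, as $\gamma\to0$, is at least $\mathit{Val}(s)$.

For the upper bound, we may tell the players which steps are added gains or losses, since this does not alter the Bellman equations. Let $W_t$ be the sum of these steps. Min plays her optimal memoryless strategy of $\mathcal G$ on the counter minus $W_t$. This virtual counter reaches $0$ with probability at most $\mathit{Val}(s)$.

Moreover, $\gamma^{W_t}$ is a supermartingale, so $W_t$ ever becomes negative with probability at most $\gamma$. Termination requires one of these two events. Hence the new value is at most $\mathit{Val}(s)+\gamma$. ∎

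## 5 Games without Losses

Without losses, the residue of the counter can act as memory. We use it to pass three quantities through the same coins in different orders. They then decay at exactly the same rate, whatever the biases of the coins, and an oscillating term of lower order decides between them.

**Example 2.** Indices range over $\mathbb Z_{17}$. Put
$$I_+=\{4,8,12,16\},\qquad I_-=\{0,1,2,3\},\qquad J=\{5,6,7\}.$$
Every non-zero residue lies in $I_+-I_-$. Let $\varphi$ be $1$ on $I_+$, $-1$ on $I_-$, and $0$ elsewhere, and let $\kappa=2^{-40}$. The parameters are:

- numbers $\kappa_j$ with $1<\kappa_j/\kappa^{3+\varphi(j+1)-\varphi(j)}<2$;
- a number $\alpha\in(2^{-20},2^{-19})$;
- a non-constant vector $\theta\in(1/2,1)^J$;
- a positive stochastic $J\times J$ matrix $S$ in a small ball around the circulant with first row $(1/4,1/2,1/4)$, so that $S$ has a non-real eigenvalue.

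We describe the game by its Bellman equations. All quantities equal $1$ at $n=0$. For $n\ge1$,
$$x_j(n)=\begin{cases}\kappa_j\,x_{j+1}(n-1)&\text{if }j+1\notin J,\\ \kappa_j\min\{\theta_{j+1},\,f_{j+1}(n-1)\}&\text{if }j+1\in J,\end{cases}$$
$$f_j(n)=\max\Big\{\min\Big\{\sum_{i\in J}S(j,i)\,x_i(n),\ \min_{i\notin J}x_i(n)\Big\},\ \min\Big\{x_j(n),\ \alpha\max_ix_i(n)\Big\}\Big\}\quad(j\in J),$$
$$s(n)=\min\{x_5(n),x_6(n)\}.$$

Each subexpression is a control state. Maxima and minima belong to the two players. A factor $\kappa_j$ or $\alpha$ is a coin whose other outcome leads to a state that loops without changing the counter. A constant $\theta_j$ is a coin between that state and one that decrements forever. Each row of $S$ is one random choice.

Every stochastic control state has its own parameters. So the conditions above describe a non-empty open set of probability assignments.

### 5.1 Analysis of Example 2

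Put $\Lambda=\prod_j\kappa_j$. Define $y(m)$ by $y_i(m)=(S^m\theta)_i$ for $i\in J$, and $y_i(m)=1$ otherwise. All these numbers lie in $[1/2,1]$.

**Lemma 7.** *If $n=17m+r$ with $1\le r\le17$, then*
$$x_j(n)=\kappa_j\kappa_{j+1}\cdots\kappa_{j+n-1}\;y_{j+n}(m).$$

*Proof.* The case $n=1$ is immediate. Assume the formula for $n$. For $j\in J$ we have $f_j(n)\le\max_ix_i(n)\le2\kappa<\theta_j$, so the constants $\theta_j$ play no further role.

First let $r\le16$. Then
$$x_i(n)=t_i\,\Lambda^m\kappa^{3r+\varphi(i+r)-\varphi(i)}\qquad\text{with }1/2\le t_i\le2^{16}.$$
For $j\in J$, the power of $\kappa$ lies between $3r-1$ and $3r+1$.

Some $i\in I_-$ has $i+r\in I_+$, and for it the power is $3r+2$. Hence $\min_{i\notin J}x_i(n)<x_j(n)$. Some $i\in I_+$ has $i+r\in I_-$, and for it the power is $3r-2$. Hence $\alpha\max_ix_i(n)>x_j(n)$. So $f_j(n)=x_j(n)$, and the formula holds for $n+1$ with the same $m$.

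Now let $r=17$, so that $x_i(n)=\Lambda^{m+1}y_i(m)$. For $j\in J$,
$$\alpha\max_ix_i(n)<\tfrac12\Lambda^{m+1}\le\sum_{i\in J}S(j,i)\,x_i(n)\le\Lambda^{m+1}=\min_{i\notin J}x_i(n).$$
So $f_j(n)=\Lambda^{m+1}y_j(m+1)$, and the formula holds for $n+1$ with $m+1$ in place of $m$. ∎

*Proof of Theorem 3.* Let $\mu=|\mu|e^{\mathrm i\psi}$ be a non-real eigenvalue of $S$, with eigenvector $w$. The vectors $\mathbf1$, $\operatorname{Re}w$ and $\operatorname{Im}w$ form a basis of $\mathbb R^J$. Therefore $w_5\ne w_6$, and the non-constant vector $\theta$ has a non-zero component along $w$. By Lemma 7, for $n=17(m+1)$,
$$x_5(n)-x_6(n)=c\,\Lambda^{m+1}|\mu|^m\cos(m\psi+\psi_0)$$
with $c\neq0$.

The angle $\psi$ is an analytic function of $S$ on the chosen ball. It is not constant, since it already varies among circulants. So $\psi/\pi$ is irrational for almost every $S$.

For such $S$, the difference takes both signs infinitely often along every arithmetic progression of $m$. The sign determines the unique value-preserving action in $s_n$. By Fact 1, no memoryless strategy of Min that is optimal in all states is ultimately periodic. ∎

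## References

[1] C. Baier, B. Engelen. Establishing qualitative properties for probabilistic lossy channel systems: an algorithmic approach. ARTS 1999.

[2] N. Berger, N. Kapur, L. Schulman, V. Vazirani. Solvency games. FSTTCS 2008.

[3] T. Brázdil, V. Brožek, K. Etessami. One-counter stochastic games. FSTTCS 2010.

[4] T. Brázdil, V. Brožek, K. Etessami, A. Kučera. Approximating the termination value of one-counter MDPs and stochastic games. Information and Computation 222, 2013.

[5] T. Brázdil, V. Brožek, K. Etessami, A. Kučera, D. Wojtczak. One-counter Markov decision processes. SODA 2010.

[6] T. Brázdil, V. Brožek, A. Kučera, J. Obdržálek. Qualitative reachability in stochastic BPA games. Information and Computation 209, 2011.

[7] V. Brožek. Optimal strategies in infinite-state stochastic reachability games. GandALF 2011. arXiv:1103.1065.

[8] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006. (Source for the facts on semialgebraic sets and real algebraic numbers used throughout.)

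[9] R. Howard, J. Matheson. Risk-sensitive Markov decision processes. Management Science 18, 1972.

[10] S. Kiefer, R. Mayr, M. Shirmohammadi, D. Wojtczak. On strong determinacy of countable stochastic games. LICS 2017. arXiv:1704.05003.

[11] J. F. C. Kingman. A convexity property of positive matrices. Quarterly Journal of Mathematics 12, 1961.

[12] M. Neuts. *Matrix-Geometric Solutions in Stochastic Models*. Johns Hopkins University Press, 1981.

[13] J. Piribauer, C. Baier. Positivity-hardness results on Markov decision processes. TheoretiCS 3, 2024.

[14] I. Walukiewicz. Pushdown processes: games and model-checking. Information and Computation 164, 2001.
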